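\documentclass[10pt]{article}
\usepackage[paper=letterpaper,centering,margin=1.0in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\I}[1]{\mathbb{I}_{\{#1\}}}

\title{Load Balancing with Job-Size Testing:\\ Short Proofs via Conservation of Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dispatcher may spend some time testing each job to predict whether it is short or long, and then use the prediction to choose among $N$ parallel queues. Anselmi and Doncel studied when this reduces the mean waiting time. Their main result is that, in a large system whose initial predictions are independent of job sizes, a short test brings no first-order gain at the servers. We prove this in a few lines. Testing only moves jobs between two groups of servers, and in the limit these groups have the same marginal cost. The same argument gives their formula for the gain when no long job is predicted short. Both proofs allow non-integer server allocations and only differentiate the prediction law and the testing cost at zero. We also give a short proof of their theorem that the gain is unbounded for heavy-tailed job sizes. Besides their hypotheses on predictions, this proof requires an at most linear testing cost, which they use implicitly, and a load $\rho$ with $N(1-\rho)\ge1$. Their statement includes $N(1-\rho)<1$, where we show that it is false.
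\end{abstract}

\section{Introduction}

Keeping short jobs away from long ones can greatly reduce waiting times in a system of first-come first-served queues. When sizes are unknown, the dispatcher can try to learn them by running a test, at the price of delaying every job. Anselmi and Doncel~\cite{AD} introduced a queueing model for this trade-off and stated three theorems about it. This paper is about the proofs of those theorems, whose numbering we keep.

\subsection{Motivation}

The first theorem of~\cite{AD} concerns large systems in which predictions made without testing carry no information. It says that the initial slope of the mean waiting time, as a function of the testing time, is just the slope of the testing cost. This holds however large the initial rate of learning is. In the original proof, the conclusion emerges from a cancellation among derivatives of conditional probabilities. We look for an argument in which the reason for the cancellation is visible from the start.

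\subsection{Related Work}

Scheduling with testing has been studied for a finite set of jobs on one machine~\cite{Levi,Durr} and on several machines~\cite{AE}. Routing by job size is analyzed in~\cite{HCM,FMR}, and routing by erroneous size predictions in~\cite{DM}.

The closest work is~\cite{AD}, from which we take the model, the design choices and the statements of Theorems~\ref{th1}--\ref{th3}. We know of no other proofs of these results. The large-system proofs in~\cite{AD} first optimize the allocation of servers, then substitute the optimizer into the waiting time, and finally differentiate $\E[\sqrt{\E[X^2\mid Y_\sigma]}]$, where $X$ is the job size and $Y_\sigma$ its prediction. They are written for integer allocations. The heavy-tail proof goes through exact asymptotics for a tuned allocation.

Several ideas used below are classical. Describing a queue by the partial moments of the jobs routed to it is standard in size-based routing; see, e.g., \cite{HCM,FMR}. The allocation of~\cite{AD} is a square-root rule of the kind found in Kleinrock's capacity assignment~\cite{Kleinrock}. That a small amount of information has no first-order value is the phenomenon of Radner and Stiglitz~\cite{RS}; see also~\cite{CS,DG}. Our proof of Theorem~\ref{th1} is a queueing instance of their mechanism, although it does not invoke their theorem. Finally, the importance of a spare server under highly variable job sizes is known from~\cite{SS,HSY}.

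\subsection{Contribution}

We write the waiting time as an average over servers of a single function of three partial moments. The totals of these moments do not depend on the testing time, so one application of the chain rule expresses the effect of testing as a difference of two marginal costs (Proposition~\ref{prop1}). Our results are as follows.
\begin{itemize}
\item For large systems, we prove Theorems~1 and~2 of~\cite{AD} in full, for predictions and costs that are differentiable at zero. In Theorem~\ref{th1}, the two marginal costs are evaluated at the same point, so neither has to be computed. Theorem~\ref{th2} takes one gradient and the triangle inequality. No optimization is performed and no conditional probability is differentiated.

\item For heavy-tailed sizes, we prove Theorem~3 of~\cite{AD} when $N(1-\rho)\ge1$ and the testing cost grows at most linearly. These two restrictions are absent from the original statement, and neither can be dropped. In particular, Proposition~\ref{prop2} yields a counterexample with two servers.
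\end{itemize}
Apart from the textbook queueing facts that define the performance measure, the proofs are self-contained.

\subsection{Organization}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:large} treats large systems, Section~\ref{sec:heavy} treats heavy-tailed job sizes, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Load Balancing with Job-Size Testing}
\label{sec:model}

\subsection{Architecture}

There are $N$ unit-speed first-come first-served servers. Jobs arrive as a Poisson process of rate $\Lambda:=\lambda N$. Their sizes are independent copies of a random variable $X$ that takes two values $0<x_m<x_M$, each with positive probability. The load is $\rho:=\lambda\E[X]\in(0,1)$.

Each job first visits a scheduler, modeled as an M/M/1 queue with mean service time $\sigma\in[0,1/\Lambda)$, called the \emph{testing time}. There it receives a prediction $Y_\sigma\in\{x_m,x_M\}$, independently of other jobs. We write
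\[
P_{x,y}(\sigma):=\pp(X=x,\ Y_\sigma=y).
\]
The law of $X$ does not depend on $\sigma$. We will not need the monotonicity of $P$ assumed in~\cite{AD}.

Routing is governed by a \emph{cutoff} $c\in(0,N)$. Let $w_i$ be the length of $[i-1,i]\cap[0,c]$. A job predicted as $x_k$, $k\in\{m,M\}$, is sent to server $i$ with probability $\pi_{i,k}$, where
\[
\pi_{i,m}:=\frac{w_i}{c},\qquad \pi_{i,M}:=\frac{1-w_i}{N-c}.
\]
At most one server has $0<w_i<1$, and we call it the \emph{shared} server.

\subsection{Performance Measure}

For $k\in\{m,M\}$, define the vector of partial moments
\[
v_k(\sigma)=(q_k,r_k,s_k):=\E\big[(1,X,X^2)\,\I{Y_\sigma=x_k}\big].
\]
These moments are conserved: for every $\sigma$,
\begin{equation}
\label{eq:cons}
v_m(\sigma)+v_M(\sigma)=v:=(1,\E[X],\E[X^2]).
\end{equation}

By Burke's theorem and Poisson thinning, each server is an M/G/1 queue. Server $i$ has load $\rho_i:=\Lambda(\pi_{i,m}r_m+\pi_{i,M}r_M)$. The Pollaczek--Khinchine formula~\cite{Asmussen} gives mean waiting time $\nu\E[S^2]/(2(1-\nu\E[S]))$ for a stable queue with arrival rate $\nu$ and service time $S$. The mean waiting time at the servers is therefore
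\begin{equation}
\label{eq:R}
R_c^{(N)}(\sigma)=\frac{\Lambda}{2}\sum_{i=1}^N
\frac{(\pi_{i,m}q_m+\pi_{i,M}q_M)(\pi_{i,m}s_m+\pi_{i,M}s_M)}{1-\rho_i}
\end{equation}
if every $\rho_i<1$, and it is infinite otherwise. This is formula~(4) of~\cite{AD}, written server by server. Equivalently,
\begin{equation}
\label{eq:RW}
R_c^{(N)}(\sigma)=\frac1N\sum_{i=1}^N W(u_i),\qquad
u_i:=N(\pi_{i,m}v_m+\pi_{i,M}v_M),\qquad
W(q,r,s):=\frac{\lambda}{2}\,\frac{qs}{1-\lambda r}.
\end{equation}

Let $f:\mathbb{R}_+\to\mathbb{R}_+$ be an increasing cost function with $f(0)=0$. The overall performance and the \emph{efficiency} of testing are
\[
D_c^{(N)}(\sigma):=f\Big(\frac{\sigma}{1-\Lambda\sigma}\Big)+R_c^{(N)}(\sigma),
\qquad
\mathcal{E}(\sigma):=\frac{\inf_{c\in(0,N)} D_c^{(N)}(\sigma)}{\inf_{c\in(0,N)} D_c^{(N)}(0)}.
\]

\section{Large Systems}
\label{sec:large}

In this section $N\to\infty$, while $\lambda$, $P$ and $f$ are fixed. The following assumption is in force throughout the section.

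\begin{assumption}
\label{as1}
The functions $P$ and $f$ have right derivatives at zero, and both values of $Y_0$ have positive probability.
\end{assumption}

The second condition is automatic in the two scenarios considered in~\cite{AD}.

\subsection{Limiting Regime}

With all moments evaluated at $\sigma=0$, let
\begin{equation}
\label{eq:a}
t_k:=\sqrt{s_k/q_k},\qquad T:=q_mt_m+q_Mt_M,\qquad
a_k:=\lambda r_k+(1-\rho)\frac{q_kt_k}{T}.
\end{equation}
Thus $t_k^2=\E[X^2\mid Y_0=x_k]$, $T=\E[\sqrt{\E[X^2\mid Y_0]}]$ and $a_m+a_M=1$. The cutoff of the $N$-th system is
\[
C_N:=a_mN+h_N,
\]
where $(h_N)_N$ is any bounded real sequence.\footnote{Our $a_m$ is the constant $c^*$ of~\cite{AD}. Formula~(8) there has $\E[X\mid Y_0]$ in its first factor, a misprint for the $\E[X]$ that appears in its appendix.} We study the initial slope
\[
\Delta_N:=\frac{{\rm d}}{{\rm d}\sigma}D_{C_N}^{(N)}(\sigma)\Big|_{\sigma=0^+}.
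\]

\begin{remark}
\label{rem:limit}
The results of~\cite{AD} are stated for $\lim_{\sigma\downarrow0}\frac{{\rm d}}{{\rm d}\sigma}D_{C_N}^{(N)}(\sigma)$. Whenever this limit exists, as it does if $P'$ and $f'$ are continuous at zero, the mean value theorem shows that it equals $\Delta_N$. In that case, $D_{C_N}^{(N)}$ is strictly increasing near zero if $\Delta_N>0$, and strictly decreasing near zero if $\Delta_N<0$.
\end{remark}

Let $z_k:=v_k(0)/a_k$. This is the limiting moment vector of a server dedicated to prediction $x_k$. The next proposition is the basis of both theorems of this section; see the Appendix for its proof.

\begin{proposition}
\label{prop1}
For all large $N$, the system is stable near $\sigma=0$ and $\Delta_N$ exists. Moreover,
\begin{equation}
\label{eq:key}
\lim_{N\to\infty}\Delta_N=f'(0)+\big(\nabla W(z_m)-\nabla W(z_M)\big)\cdot v_m'(0).
\end{equation}
\end{proposition}

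In words, testing transfers moments at rate $v_m'(0)$ from one group of servers to the other, and each group prices the transfer at its own marginal cost.

\subsection{Independent Predictions for Zero Testing Time}

If $Y_0$ says nothing about $X$, the two groups look alike and their marginal costs cancel.

\begin{theorem}
\label{th1}
If $X$ and $Y_0$ are independent, then $\lim_{N\to\infty}\Delta_N=f'(0)$.
\end{theorem}

Hence, if $f'(0)>0$, a sufficiently short test degrades the performance of every sufficiently large system. The statement in~\cite{AD} also asks that $X$ and $Y_0$ have the same law, which is not needed.

\subsection{No False Small}

Suppose now that a job predicted as short is always short:
\begin{equation}
\label{eq:nfs}
P_{x_M,x_m}(\sigma)=0,\qquad P_{x_m,x_m}(\sigma)>0,\qquad\text{for all }\sigma\ge0.
\end{equation}
The two groups then differ already at $\sigma=0$, and testing can have a first-order effect.

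\begin{theorem}
\label{th2}
If~\eqref{eq:nfs} holds, then
\begin{equation}
\label{eq:th2}
\lim_{N\to\infty}\Delta_N=f'(0)-P'_{x_m,x_m}(0)\,\frac{\lambda T}{2(1-\rho)}\,\frac{(t_M-x_m)^2}{t_M}.
\end{equation}
In particular, $\Delta_N<0$ for all large $N$ if
\begin{equation}
\label{eq:cond}
P'_{x_m,x_m}(0)\,\frac{\lambda}{2}\,\frac{(\sqrt{\E[X^2]}-x_m)^2}{1-\rho}\ \ge\ f'(0)\ >\ 0.
\end{equation}
\end{theorem}

Expanding the square in~\eqref{eq:th2} gives the expression in~\cite[Theorem~2]{AD}. The inequality $f'(0)>0$ is taken for granted there; see the discussion after~\cite[Theorem~1]{AD}.

\section{Heavy Tailed Distributions}
\label{sec:heavy}

\subsection{Limiting Regime}

We now fix $N$, $\rho$, $x_m$, $f$ and constants $\alpha,\gamma>0$ and $\beta\in(0,1)$. We let $x_M\to\infty$ with
\[
p:=\pp(X=x_M)=\alpha x_M^{-\beta},\qquad \lambda=\rho/\E[X].
\]
It follows that
\begin{equation}
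\label{eq:scales}
\E[X]\sim px_M\to\infty,\qquad \E[X^2]\sim px_M^2,\qquad \lambda px_M\to\rho,\qquad\lambda\to0.
\end{equation}
The testing time proposed in~\cite{AD} is
\[
\sigma^*:=\big(\Lambda+\gamma/R^{\downarrow}\big)^{-1},\qquad
R^{\downarrow}:=\frac{\lambda\E[X]^2}{2(1-\rho)}.
\]
It is a constant multiple of $\E[X]$, and it makes the delay at the scheduler equal to $R^{\downarrow}/\gamma=\Theta(px_M)$.

\begin{assumption}
\label{as2}
For some $\eta_m>\frac{2}{1-\beta}$ and $\eta_M>\frac{\beta}{1-\beta}$, we have $P_{x_M,x_m}(\sigma)=O(\sigma^{-\eta_m})$ and $P_{x_m,x_M}(\sigma)=O(\sigma^{-\eta_M})$ as $\sigma\to\infty$, uniformly in $x_M$. Also, $f(y)=O(y)$ as $y\to\infty$.
\end{assumption}

The decay conditions are those of~\cite[Proposition~3]{AD}, whose proof uses them uniformly in $x_M$ and takes $f(y)=y$.

\subsection{Efficiency of Job-Size Testing}

\begin{theorem}
\label{th3}
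Let Assumption~\ref{as2} hold and let $N(1-\rho)\ge1$. Suppose that either
\begin{itemize}
\item[i)] $X$ and $Y_0$ are independent, in which case set $b:=1$; or
\item[ii)] \eqref{eq:nfs} holds and $b:=1-P_{x_m,x_m}(0)$ satisfies $b/p\to\infty$.
\end{itemize}
Then $\mathcal{E}(\sigma^*)\to0$ as $x_M\to\infty$. More precisely, $\mathcal{E}(\sigma^*)$ is $O(p/b)$ if $N(1-\rho)>1$, and $O(\sqrt{p/b})$ if $N(1-\rho)=1$.
\end{theorem}

In case ii), the hypothesis used in~\cite{AD} is that $b$ is at least of order $x_M^{-\theta}$ with $\theta\in(0,\beta)$. This implies $b/p\to\infty$.

The condition $N(1-\rho)\ge1$ says that the total load does not exceed the capacity of $N-1$ servers. When it fails, long jobs reach every server and short jobs cannot avoid them.

\begin{proposition}
\label{prop2}
Let $N(1-\rho)<1$, and let both values of $Y_0$ have positive probability. For any choice of testing times $\sigma=\sigma(x_M)$,
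\[
\liminf_{x_M\to\infty}\mathcal{E}(\sigma)\ \ge\ \frac{1-\rho}{\rho}\,\big(1-N(1-\rho)\big)\ >\ 0.
\]
\end{proposition}

\begin{remark}
Take $N=2$, $\rho=3/4$, $x_m=\alpha=1$, $\beta=1/2$ and $f(y)=y$. Let the test return $X$ with probability $1-e^{-\sigma}$, and an independent copy of $X$ otherwise. Both error probabilities equal $p(1-p)e^{-\sigma}$, so the hypotheses of~\cite[Theorem~3]{AD} are met. Yet Proposition~\ref{prop2} gives $\liminf\mathcal{E}(\sigma^*)\ge1/6$. The discrepancy comes from the last display in the proof of~\cite[Proposition~3]{AD}. There, the limit of a ratio with denominator $\E[X^2]$ is used for the same ratio with denominator $\E[X]^2$, although $\E[X^2]/\E[X]^2\to\infty$.

Some growth condition on $f$ is needed as well. For $f(y)=e^y-1$, the testing cost at $\sigma^*$ exceeds every power of $x_M$, whereas the untested waiting time is $O(x_M)$ by Appendix~\ref{app:prop2}.
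\end{remark}

\section{Conclusion and Perspectives}
\label{sec:conclusion}

The two large-system theorems of~\cite{AD} follow from the conservation law~\eqref{eq:cons} and the chain rule. Under Assumption~\ref{as2}, their heavy-tail theorem follows from order-of-magnitude bounds on~\eqref{eq:R} when $N(1-\rho)\ge1$, and it fails when $N(1-\rho)<1$.

The proofs of Proposition~\ref{prop1} and Theorem~\ref{th1} never use that $X$ takes two values. They apply to any positive job size with finite second moment, provided that $v_m$, in place of $P$, has a right derivative at zero. Extending Theorem~\ref{th3} to such distributions is left open.

\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop1}}

Since $C_N/N\to a_m$, we have $u_i(0)=w_iz_m+(1-w_i)z_M+o(1)$ uniformly in $i$. Since $\lambda r_k<a_k$, the segment $[z_m,z_M]$ lies in the open half-space $\{\lambda r<1\}$, where $W$ is smooth. So, for large $N$, the system is stable near $\sigma=0$ and the gradients $\nabla W(u_i(0))$ are uniformly bounded.

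The routing probabilities do not depend on $\sigma$, and $v_M'=-v_m'$ by~\eqref{eq:cons}. Differentiating~\eqref{eq:RW} therefore gives
\[
\Delta_N=f'(0)+\sum_{i=1}^N(\pi_{i,m}-\pi_{i,M})\,\nabla W(u_i(0))\cdot v_m'(0).
\]
For each $k$, the weights $\pi_{i,k}$ sum to one. The shared server has weight $O(1/N)$, and all other servers of positive weight have $u_i(0)=z_k+o(1)$. Hence $\sum_i\pi_{i,k}\nabla W(u_i(0))\to\nabla W(z_k)$, which proves~\eqref{eq:key}. \qed

\subsection{Proof of Theorem~\ref{th1}}

Independence gives $v_k(0)=q_kv$. Then $t_m=t_M=T$, and~\eqref{eq:a} becomes $a_k=\rho q_k+(1-\rho)q_k=q_k$. Thus $z_m=z_M=v$, and the last term of~\eqref{eq:key} is zero. \qed

\subsection{Proof of Theorem~\ref{th2}}

With $d:=1-\lambda r$, we have $\nabla W(q,r,s)=\frac{\lambda}{2}\big(\frac sd,\ \lambda\frac qd\frac sd,\ \frac qd\big)$. Put $K:=T/(1-\rho)$. At the point $z_k$, \eqref{eq:a} gives $d=q_kt_k/(Ka_k)$, so that $q/d=K/t_k$ and $s/d=Kt_k$. Hence
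\[
\nabla W(z_k)=\frac{\lambda K}{2}\,\Big(t_k,\ \lambda K,\ \frac1{t_k}\Big).
\]
Under~\eqref{eq:nfs}, $v_m=P_{x_m,x_m}\,(1,x_m,x_m^2)$ and $t_m=x_m$. The last term of~\eqref{eq:key} is therefore
\[
\frac{\lambda K}{2}P'_{x_m,x_m}(0)\Big(2x_m-t_M-\frac{x_m^2}{t_M}\Big)
=-\frac{\lambda K}{2}P'_{x_m,x_m}(0)\,\frac{(t_M-x_m)^2}{t_M},
\]
which is~\eqref{eq:th2}.

For the second claim, let $U:=\sqrt{\E[X^2\mid Y_0]}$, so that $\|U\|_2=\sqrt{\E[X^2]}$. Using $T>q_Mt_M$ and $t_M>x_m$, and then the triangle inequality in $L^2$, we get
\[
\frac{T}{t_M}(t_M-x_m)^2>q_M(t_M-x_m)^2=\|U-x_m\|_2^2\ge\big(\sqrt{\E[X^2]}-x_m\big)^2.
\]
Condition~\eqref{eq:cond} forces $P'_{x_m,x_m}(0)>0$, so it makes the limit in~\eqref{eq:th2} strictly negative. \qed

\subsection{Proof of Theorem~\ref{th3}}

Note that $N\ge2$. Below, $x_M$ is large, and $\kappa>0$ denotes a constant that may change from line to line. Neither $\kappa$ nor the $O(\cdot)$ bounds depend on $x_M$ or on the cutoff. We use~\eqref{eq:scales} throughout.

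\paragraph{Without testing.}
Drop the denominators in~\eqref{eq:R} and keep only the terms of one class $k$. Since $\sum_i\pi_{i,k}^2\ge1/N$, this gives $R_c^{(N)}(0)\ge\lambda q_ks_k/2$. In case i), choose $k$ with $q_k\ge1/2$, so that $q_ks_k\ge\E[X^2]/4$. In case ii), choose $k=M$, so that $q_k=b$ and $s_k\ge px_M^2$. In both cases,
\begin{equation}
\label{eq:lower}
R_c^{(N)}(0)\ge\kappa\,b\,x_M\qquad\text{for all }c.
\end{equation}

\paragraph{With testing.}
As $\sigma^*=\Theta(x_M^{1-\beta})$, Assumption~\ref{as2} gives $P_{x_M,x_m}(\sigma^*)=o(x_M^{-2})$ and $P_{x_m,x_M}(\sigma^*)=o(p)$. At $\sigma^*$ we thus have
\begin{equation}
\label{eq:moments}
r_m\to x_m,\qquad s_m=O(1),\qquad q_M=O(p),\qquad s_M=O(px_M^2).
\end{equation}
The testing cost is $f(R^{\downarrow}/\gamma)=O(px_M)$. By~\eqref{eq:lower}, it contributes $O(p/b)$ to $\mathcal{E}(\sigma^*)$.

\paragraph{The case $N(1-\rho)>1$.}
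Take $c=1$. Since $\Lambda r_m\to0$ and $\Lambda r_M\le N\rho<N-1$,
\[
R_1^{(N)}(\sigma^*)=\frac{\Lambda}{2}\Big(\frac{q_ms_m}{1-\Lambda r_m}+\frac{q_Ms_M}{N-1-\Lambda r_M}\Big)
=O\big(\lambda(1+p^2x_M^2)\big)=O(px_M).
\]
Together with~\eqref{eq:lower}, this gives $\mathcal{E}(\sigma^*)=O(p/b)$.

\paragraph{The case $N(1-\rho)=1$.}
Now $\Lambda(r_m+r_M)=N-1$. For $c=1-\varepsilon$ with $0\le\varepsilon<1$, we have $\pi_{1,m}=1$ and $\varepsilon/N\le\pi_{1,M}\le\varepsilon$, while
\begin{equation}
\label{eq:slack}
\pi_{i,m}=0,\qquad \pi_{i,M}=\frac1{N-1+\varepsilon},\qquad 1-\rho_i=\frac{\varepsilon+\Lambda r_m}{N-1+\varepsilon}\qquad(i\ge2).
\end{equation}
Let $G(\varepsilon,y):=\varepsilon+y/(\varepsilon+\lambda)$. At $\sigma^*$ and for $\varepsilon\le1/2$, server~1 has load at most $\Lambda r_m+\varepsilon\le3/4$. By~\eqref{eq:moments}, it contributes $O(\lambda+\varepsilon x_M)$ to~\eqref{eq:R}. By~\eqref{eq:moments} and~\eqref{eq:slack}, the other servers contribute $O(px_M/(\varepsilon+\lambda))$, a bound that also absorbs the term $\lambda$. So
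\begin{equation}
\label{eq:upper}
R_{1-\varepsilon}^{(N)}(\sigma^*)=O\big(x_M\,G(\varepsilon,p)\big).
\end{equation}
In case i), taking $\varepsilon=\sqrt p$ and using~\eqref{eq:lower} gives $\mathcal{E}(\sigma^*)=O(\sqrt p)$.

In case ii), fix any cutoff $c$ that is stable at $\sigma=0$, and put $\varepsilon:=\max\{0,1-c\}$. We have $\pi_{N,M}\ge1/(N-1+\varepsilon)$, also when $c>1$. Hence $1-\rho_N\le\varepsilon+\Lambda r_m\le\varepsilon+\Lambda x_m$, and server $N$ contributes at least $\kappa bx_M/(\varepsilon+\lambda)$ to~\eqref{eq:R}. Server~1 contributes at least $\frac\Lambda2\pi_{1,m}q_m\pi_{1,M}s_M\ge\kappa(1-b)\varepsilon x_M$. Also, $R_c^{(N)}(0)\ge\kappa b\varepsilon x_M$ by~\eqref{eq:lower}. Averaging these three bounds yields
\[
R_c^{(N)}(0)\ge\kappa\,x_M\,G(\varepsilon,b).
\]
Let $\delta:=\sqrt{p/b}$, which tends to zero. Then $G(\delta\varepsilon,p)\le\delta\,G(\varepsilon,b)$, so~\eqref{eq:upper} gives $R_{1-\delta\varepsilon}^{(N)}(\sigma^*)=O(\delta)\,R_c^{(N)}(0)$. Since $c$ was arbitrary, $\mathcal{E}(\sigma^*)=O(\delta)$. \qed

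\subsection{Proof of Proposition~\ref{prop2}}
\label{app:prop2}

Let $\ell:=1-N(1-\rho)=N\rho-(N-1)>0$. In a stable system, every server has load at least $\ell$, because the others carry at most $N-1$ in total. Short jobs account for at most $\Lambda x_m$ of this load. By the Pollaczek--Khinchine formula, the mean waiting time at every server is then at least $(\ell-\Lambda x_m)x_M/2$. Hence, for all $c$ and $\sigma$,
\[
D_c^{(N)}(\sigma)\ge(\ell-\Lambda x_m)\,x_M/2 .
\]
At $\sigma=0$, the cutoff $c=Nr_m/\E[X]\in(0,N)$ gives every server load $\rho$, whatever the value of $N(1-\rho)$. As $X^2\le x_MX$, the same formula shows that
\[
D_c^{(N)}(0)\le\frac{\rho\,x_M}{2(1-\rho)}.
\]
Dividing the two bounds and using $\Lambda\to0$ completes the proof. \qed

\end{document}
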